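# Beyond the Horizon Barrier in Sampling-Based Reachability: Conservation, Recurrence, and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering the time-$T$ reachable set of an $L$-Lipschitz system in $\mathbb R^n$ to Hausdorff accuracy $r$ takes about $(e^{LT}/r)^n$ random endpoints in the worst case. Liu, Tabbara, Sibai and Mallada, who proved this, suggested that energy conservation might lower the cost. We show that for a generic frictionless mechanical system it removes the horizon from the bound. For each initial set, accuracy and confidence, one finite number of endpoints suffices at all horizons outside a set of density zero, and the same endpoints recover the infinite-horizon reachable tube. No ergodicity, hyperbolicity or integrability is assumed. Every mechanical system lies on an explicit curve of mechanical systems along which this holds with countably many exceptions. At almost every point of the curve, the excluded horizons up to $W$ have total length $O(\sqrt W\log^3W)$. The proof shows that a generic mechanical system has no nonzero Koopman eigenvalue. We also determine the worst case. Up to powers of $T$, the minimax cost over Hamiltonian systems is $(e^{LT}/r)^n$ for Lipschitz fields and $(e^{LT}/r)^{3n/4}$ for fields with Lipschitz Jacobian. Finally, any amount of friction restores exponential growth whenever some initial state converges to a saddle.

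## 1 Introduction

A simple way to approximate a reachable set is to draw initial states at random, simulate them, and keep the endpoints [3, 4]. Liu, Tabbara, Sibai and Mallada [1] determined the worst-case cost of doing so in Hausdorff distance. It is $(e^{LT}/r)^n$ up to logarithms, whatever estimator is used. Their sequel [2] replaces $L$ by a one-sided Lipschitz constant, which removes the growth in $T$ for contracting systems. For a system with a saddle, such as an arm that can stand upright, both bounds are exponential in the horizon.

The conclusion of [1] proposes energy conservation and Hamiltonian structure as possible remedies. It is not evident that they help. Conservative systems can be chaotic, and they stretch sets into exponentially thin filaments that count fully in Hausdorff distance. Their phase spaces may also mix regular and chaotic motion, so one cannot assume ergodicity. We show that conservation nevertheless removes the horizon dependence for a generic mechanical system, although it gains little in the minimax sense.

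**Contributions.**

1. **Equilibration.** Through every mechanical system passes an explicit one-parameter family whose members, with countably many exceptions, have no nonzero Koopman eigenvalue. This property is also Baire generic (Theorem 1).
2. **Horizon-free sample complexity.** For these systems, a number of endpoints independent of $T$ gives Hausdorff accuracy outside a set of horizons of density zero. We bound this number from both sides. For almost every parameter, the excluded set obeys a square-root bound whose exponent does not depend on the dynamics (Theorem 2).
3. **Exact worst-case exponents.** Over Hamiltonian systems, the minimax growth rate in $T$ is $nL$ for Lipschitz fields and $3nL/4$ with one more derivative (Theorem 3).
4. **Limits of the guarantee.** The horizon-free bound can fail under arbitrarily small friction. It also fails for a particular smooth Hamiltonian with compact energy levels (Section 4).

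**Closely related work.** We use the observation model of [1, 2]. Ouyang, Liu and Mallada [5] exploit Hamiltonian recurrence to steer a system to a target, and their sample bound assumes ergodic energy levels. Weak convergence of ensembles without ergodicity was proved by Kozlov and Treshchev [6, 7] for classes that include quasi-homogeneous Hamiltonians. Thomine [8] named the phenomenon Keplerian shear and proved it generic among fibrations by translation flows on tori, which include integrable systems. Theorem 1 needs neither homogeneity nor integrability, at the price of excluding a sparse set of times. Appendix A credits the tools used in the proofs.

**Notation.** We write $\mathcal B_r(x)$ for the closed ball, $|A|$ for volume and $d_H$ for Hausdorff distance. The least number of $r$-balls centered in $A$ that cover $A$ is $\mathcal N(A,r)$. Constants $C$ may change from line to line. A set $Z\subseteq[0,\infty)$ has *density zero* if $|Z\cap[0,W]|=o(W)$. It is *thin* if $|Z\cap[0,W]|=O(\sqrt W\log^3W)$.

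## 2 Problem Formulation

Let $\varphi_t$ be a flow on an $n$-dimensional state space $\mathcal X$. An *instance* consists of a nonempty, relatively compact open set $S_0$ and a law $P_0$ on $S_0$ with density $p_0\ge\rho/|S_0|$, where $\rho>0$. Put

$$S_T=\varphi_T(S_0),\qquad P_T=(\varphi_T)_\#P_0,\qquad S_\infty=\overline{\bigcup_{t\ge0}S_t}.$$

Thus $S_\infty$ is the infinite-horizon reachable tube. For independent endpoints $Y_i\sim P_T$, let $N_T(r,\delta)$ be the least $N$ such that

$$\Pr\big(d_H(\{Y_1,\dots,Y_N\},S_T)\le r\big)\ge1-\delta .$$

As in [1], an upper bound on $N_T$ extends to every estimator that contains the endpoints and has small outer deviation.

A pendulum shows why $N_T$ might stay bounded. The fraction of trajectories that remain near the upright position until time $T$ is exponentially small. Without friction, however, trajectories that have left come back, and they cover that region equally well. The obstacle is synchronization: a region may be nearly empty between returns if all trajectories come back together. Our task is to exclude this without knowing what the trajectories look like.

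**Definition 1 (Mechanical systems).** Let $Q$ be a smooth closed manifold of dimension $d\ge1$, for example the torus of joint angles of an arm. Let $\mathcal X=T^*Q$, so $n=2d$, with Liouville volume and any fixed complete Riemannian distance. For $2\le\ell\le\infty$, let $\mathcal M^\ell$ be the space of pairs $(M,V)$ of a positive definite $C^\ell$ inertia tensor and a $C^\ell$ potential, with the $C^\ell$ topology. The dynamics is the Hamiltonian flow of

$$H(q,p)=\tfrac12p^\top M(q)^{-1}p+V(q).$$

**Definition 2 (Darboux family).** Add a constant to $V$ so that $V>0$. For $c\ge0$, set

$$M_c=(1+cV)M,\qquad V_c=\frac{V}{1+cV},\qquad H_c=\frac H{1+cV}.$$

Each member is a mechanical system, and $(M_c,V_c)\to(M,V)$ as $c\to0$. For the minimax question we restrict the problem family of [1].

**Definition 3 (Hamiltonian problem family).** Fix $R\ge r_0>0$, $L>0$, $\Lambda\in(0,\infty]$ and $\rho\in(0,1]$. The family consists of triples $(S_0,F,P_0)$ on $\mathbb R^n$, $n=2d$, such that:

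1. $(S_0,P_0)$ is an instance, $|S_0|=|\mathcal B_R(0)|$, and the complement of $S_0$ has reach at least $r_0$;
2. $F=(\partial_pH,-\partial_qH)$ for some function $H$, and $F$ is $L$-Lipschitz;
3. if $\Lambda<\infty$, the Jacobian $DF$ is $\Lambda$-Lipschitz.

Let $N_T^*(r,\delta)$ be the least $N$ for which some estimator based on $N$ endpoints has Hausdorff error at most $r$ with probability at least $1-\delta$, on every member of the family.

## 3 Reachable Set Approximation for Conservative Systems

We first bound local probabilities under the time average of the endpoint law. We then show that, for a generic mechanical system, the law at a single late time is usually close to this average. Last, we compare with the worst case.

### 3.1 Local Probability Bounds under Recurrence

Suppose that the flow preserves volume and that $S_0$ lies in a compact invariant set. Let $U_tg=g\circ\varphi_t$ be the Koopman group on $L^2$, and let $\Pi$ be the orthogonal projection onto invariant functions. By the mean ergodic theorem we may define

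$$P_\infty(A)=\lim_{W\to\infty}\frac1W\int_0^WP_t(A)\,dt=\int\Pi1_A\,dP_0,\qquad \gamma(r)=\inf_{y\in S_\infty}P_\infty(\mathcal B_r(y)).$$

By compactness, there is a *saturation time* $t_r$ such that every point of $S_\infty$ is within $r/2$ of a point of $\bigcup_{t\le t_r}S_t$.

**Proposition 1 (Averaged local mass).** For every $r>0$, we have $\gamma(r)>0$. Suppose also that $|S_0\cap\mathcal B_s(x)|\ge s^n/C$ for $x\in\overline{S_0}$ and $s\le1$. Then the following hold for $r\le1$.

(i) If $\varphi_t$ is $e^{Lt}$-Lipschitz on $S_0$, then $\gamma(r)\ge C^{-1}(re^{-Lt_r})^{2n}$.

(ii) Suppose that $k$ conserved quantities form a $C^1$ submersion, proper onto its image, on an invariant open neighborhood of $\overline{S_0}$. If the flow is ergodic on almost every joint level set, then $\gamma(r)\ge C^{-1}r^{2n-k}$.

*Proof.* See Appendix B.1.

### 3.2 Horizon-Free Sample Complexity

For $f,g\in L^2$ and $\eta>0$, define the set of times at which a correlation deviates from its average:

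$$Z_\eta(f,g)=\{T\ge0:\ |\langle U_Tg-\Pi g,f\rangle|>\eta\}.$$

A *Koopman eigenvalue* is a real $\omega$ such that $U_tf=e^{i\omega t}f$ for some nonzero $f\in L^2(\mathcal X)$. A nonzero eigenvalue means that a positive volume of trajectories, spread over different energies, shares one exact frequency. If there is none, Wiener's lemma shows that every $Z_\eta(f,g)$ has density zero [12].

**Theorem 1 (Equilibration of mechanical systems).** Let $(M,V)\in\mathcal M^\ell$ be arbitrary.

(a) For all but countably many $c>0$, the system $(M_c,V_c)$ has no nonzero Koopman eigenvalue.

(b) For almost every $c>0$, every set $Z_\eta(f,g)$ of the system $(M_c,V_c)$ is thin.

(c) The systems with no nonzero Koopman eigenvalue form a dense $G_\delta$ subset of $\mathcal M^\ell$.

*Proof.* See Appendices B.2–B.5.

The members of a Darboux family trace the same paths at different speeds. We can therefore vary the timing of the motion while its unknown orbit structure stays fixed. Combining Theorem 1 with Proposition 1 gives the main result.

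**Theorem 2 (Horizon-free recovery).** Consider a mechanical system with no nonzero Koopman eigenvalue, in particular a generic one. For any instance, $r>0$ and $\delta\in(0,1)$, the number

$$N_\infty=\left\lceil\frac2{\gamma(r/2)}\log\frac{\mathcal N(S_\infty,r/2)}\delta\right\rceil$$

is finite, and there is a set $Z$ of density zero such that

$$\frac{1-\delta}{2\gamma(2r)}\ \le\ N_T(r,\delta)\ \le\ N_\infty\qquad\text{for all }T\notin Z.$$

For each such $T$, with probability at least $1-\delta$, a cloud of $N_\infty$ endpoints is within Hausdorff distance $r$ of both $S_T$ and $S_\infty$. For the systems in Theorem 1(b), the set $Z$ is thin.

*Proof.* See Appendix B.6.

**Remark 1 (Size of the budget).** Proposition 1(i) gives $N_\infty=\tilde O\big((e^{Lt_{r/2}}/r)^{2n}\big)$, so the saturation time replaces the horizon. Proposition 1(ii) gives $N_\infty=\tilde O(r^{-(2n-k)})$, with no exponential factor in $L$. Here $k=1$ for ergodic energy levels and $k=d$ for nondegenerate integrable motion.

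Uncertain parameters are often sampled together with the initial state [3]. If one of them is the overall mass scale, no system and no horizon need be excluded.

**Corollary 1 (Uncertain mass).** Take any $(M,V)\in\mathcal M^2$, replace the inertia by $\mu M$, and append $\mu>0$ to the state with $\dot\mu=0$. Then $\sup_{T\ge0}N_T(r,\delta)<\infty$ for every instance in the extended space and all $r,\delta$.

*Proof.* See Appendix B.6.

### 3.3 Minimax Sample Complexity Bounds

Theorem 2 fixes the system and lets the horizon grow. If the system may depend on the horizon, as in [1], the cost stays exponential.

**Theorem 3 (Minimax rate for Hamiltonian systems).** Fix the family of Definition 3 and $\delta\in(0,\frac12)$. Put $\theta=1$ if $\Lambda=\infty$ and $\theta=\frac34$ if $\Lambda<\infty$. There is $C$ such that, for every $r\in(0,1]$ and all $T\ge T_0(r)$,

$$C^{-1}T^{-3n/2}\left(\frac{e^{LT}}r\right)^{\theta n}\le N_T^*(r,\delta)\le CT\left(\frac{e^{LT}}r\right)^{\theta n}.$$

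The endpoint cloud attains the upper bound, which also holds for all divergence-free fields with the same regularity.

*Proof.* See Appendix B.7.

Table 1 collects the results, including those of the next section.

**Table 1: Growth of the sample complexity with $T$.** The minimax rows omit powers of $T$.

| Setting | Growth | Reference |
|---|---|---|
| Minimax, Lipschitz | $e^{nLT}$ | [1] |
| Minimax, Hamiltonian, Lipschitz | $e^{nLT}$ | Theorem 3 |
| Minimax, Hamiltonian, Lipschitz Jacobian | $e^{3nLT/4}$ | Theorem 3 |
| Generic mechanical system | Bounded outside density zero | Theorem 2 |
| Any mechanical system, uncertain mass | Bounded | Corollary 1 |
| Friction, some state converging to a saddle | Exponential | Proposition 2 |

## 4 Friction and Resonance

Add viscous friction to a mechanical system, so that $\dot p=-\partial_qH-\beta p$ with $\beta>0$. If $V$ is a Morse function, its local minima are sinks. We call the other equilibria saddles.

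**Proposition 2 (Friction).** Let $V$ be Morse, $\beta>0$ and $p_0$ bounded. If some trajectory from $\overline{S_0}$ converges to a saddle, then $N_T(r,\delta)\ge e^{T/C}$ for all small $r$ and large $T$. Otherwise $\sup_TN_T(r,\delta)<\infty$.

*Proof.* See Appendix B.8.

These flows contract volume. The rate of volume expansion, which [1] relates to the instance-dependent cost under additional local regularity, therefore does not determine that cost in general.

Conservation and compactness alone do not suffice either.

**Proposition 3 (Resonance).** There are a smooth Hamiltonian on $T^*\mathbb T^3$ with compact sublevel sets and a uniformly sampled instance with the following properties. For every $N$, the set $\{T:N_T(\frac12,\delta)>N\}$ has positive lower density. Moreover,

$$\limsup_{T\to\infty}\frac1T\log N_T(\tfrac12,\delta)>0.$$

*Proof.* See Appendix B.8.

## 5 Conclusion and Future Work

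Hamiltonian structure removes at most a quarter of the worst-case horizon exponent. For a fixed generic mechanical system it removes the horizon dependence at most times, because recurrence keeps resupplying every region that has ever been reached. Two questions remain open here: whether the excluded horizons can be removed for typical mechanical systems, and whether it suffices to perturb the potential alone.

## 6 Limitations

The number $N_\infty$ and the constant in the thinness bound depend on the instance. We give no test for whether a particular horizon is excluded, and we prove a polynomial bound in $1/r$ only under additional hypotheses such as Proposition 1(ii). Genericity refers to both inertia and potential, so it does not settle a prescribed finite-dimensional family of robot designs. The hard instances of Theorem 3, like those of [1], have exponentially large reachable sets. The example of Proposition 3 is Hamiltonian but not mechanical.

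# Appendix

Appendix A records the origins of the tools. Appendix B contains the proofs.

## A Further Related Work

**Systems with common trajectories.** The transformation in Definition 2 goes back to Darboux in 1889; see [10] and the related construction in [11]. Lemma 2 below is therefore classical. What we add is its use to control the spectrum of a system whose orbits are unknown.

**Time changes and weak convergence.** Removing the eigenvalues of an ergodic flow by changing its speed goes back to Chacon [15]. Here the flow need not be ergodic, and the Darboux family offers only one parameter. The argument for Corollary 1 is the shear mechanism of [6–9].

**Proof techniques.** Inequality (1) is the estimate behind Khintchine's recurrence theorem [13]. Appendix B.3 is a version of the Feynman–Hellmann argument that needs no differentiable branch of eigenfunctions. Appendix B.4 combines parameter averaging in the style of Kaufman [16] with the divergence structure of Jacobians, familiar from compensated compactness. The category argument follows Halmos [14]. The covering and two-point testing arguments are standard and also appear in [1].

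## B Proofs and Auxiliary Results

### B.1 Local Mass and Coverage

**Lemma 1.** If $P_T(\mathcal B_{r/3}(y))\ge m$ for all $y\in S_T$, then $N_T(r,\delta)\le\lceil m^{-1}\log\frac1{m\delta}\rceil$. If $P_T(\mathcal B_r(y))\le m$ for some $y\in\overline{S_T}$, then $N_T(r,\delta)\ge(1-\delta)/m$.

*Proof.* Take a maximal subset of $S_T$ with pairwise distances greater than $2r/3$. The $r/3$-balls around its points are disjoint, so there are at most $1/m$ of them. With probability at least $1-e^{-Nm}/m$ each contains a sample, and then the error is at most $r$. For the second claim, success requires a sample in $\mathcal B_r(y)$, which has probability at most $Nm$. ∎

**Proof of Proposition 1.** Let $K\supseteq S_0$ be compact and invariant. Suppose that $A\subseteq S_0$ and $\varphi_t(A)\subseteq B$. The projection $\Pi$ preserves order and integrals, and $\Pi1_{\varphi_t(A)}=\Pi1_A$. By Cauchy–Schwarz,

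$$P_\infty(B)\ge\frac\rho{|S_0|}\langle1_A,\Pi1_A\rangle=\frac\rho{|S_0|}\|\Pi1_A\|^2\ge\frac{\rho|A|^2}{|S_0||K|}.\tag{1}$$

Given $y\in S_\infty$, choose $x\in S_0$ and $t\le t_r$ with $\varphi_t(x)\in\mathcal B_{r/2}(y)$. By uniform continuity there is $s>0$, independent of $y$, such that $\varphi_t$ maps $A=S_0\cap\mathcal B_s(x)$ into $\mathcal B_r(y)$. Since $S_0$ is open and totally bounded, $|A|$ is bounded below uniformly in $x$. Hence $\gamma(r)>0$. Taking $s=re^{-Lt_r}/2$ proves (i).

For (ii), let $G$ be the vector of conserved quantities. Let $\mu_e$ be the conditional probability of volume on $G^{-1}(e)$. Ergodicity gives $\Pi1_B(x)=\mu_{G(x)}(B)$ almost everywhere. By the implicit function theorem and compactness,

$$\mu_e(\mathcal B_r(y))\ge r^{n-k}/C\qquad\text{whenever }y\in S_\infty,\ |e-G(y)|\le r/C.$$

Choose $x\in\overline{S_0}$ with $G(x)=G(y)$. Then $\Pi1_{\mathcal B_r(y)}\ge r^{n-k}/C$ almost everywhere on $S_0\cap\mathcal B_{r/C'}(x)$ for a suitable $C'$. This set has $P_0$-mass at least $r^n/C''$, which proves (ii). ∎

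### B.2 The Darboux Family as a Time Change

Let $X$ be the Hamiltonian vector field of $H$, and put

$$w_c=\sqrt{1+cH}\,(1+cV).$$

Let $\psi^c$ be the flow of $X/w_c$. It preserves $H$ and the measure $w_c\,dx$.

**Lemma 2.** The map $\Psi_c(q,p)=\big(q,p/\sqrt{1+cH(q,p)}\big)$ is a diffeomorphism from $\mathcal X$ onto $\{H_c<1/c\}$. It conjugates $\psi^c$ to the flow of $H_c$, and its Jacobian is $(1+cH)^{-(d+3)/2}w_c$.

*Proof.* Fix an energy $E$. Put $s=(1+cE)^{-1/2}$ and $H'=\frac12p^\top M^{-1}p+s^2V$. If $(q(t),p(t))$ is a trajectory of $H$ with energy $E$, then $(q(st),sp(st))$ is a trajectory of $H'$ with energy $s^2E$. Since $1-cs^2E=s^2$,

$$(1+cV)(H_c-s^2E)=H'-s^2E.$$

Thus $H_c$ and $H'$ have the same level set at $s^2E$. On it, the field of $H_c$ equals that of $H'$ divided by $1+cV$. The total speed factor is $s/(1+cV)=1/w_c$.

The map $E\mapsto E/(1+cE)$ is a bijection from $(0,\infty)$ onto $(0,1/c)$, which gives the stated range. Differentiating in $p$ gives the Jacobian

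$$(1+cH)^{-d/2}\Big(1-\frac{c(H-V)}{1+cH}\Big)=(1+cH)^{-(d+3)/2}w_c>0.\qquad∎$$

**Reduction.** It suffices to prove Theorem 1(a) and (b) for $\psi^c$ acting on $L^2(K,w_c\,dx)$, for each $K=\{H\le\bar E\}$ with $\bar E\in\mathbb N$. To see this, note that

$$Z_\eta(f,g)\subseteq Z_{\eta/2}(f',g')\quad\text{when }(f',g')\text{ is close enough to }(f,g)\text{ in }L^2\times L^2.\tag{2}$$

Eigenfunctions can also be restricted to invariant sets. Both properties therefore pass to increasing unions of invariant sets.

The Jacobian in Lemma 2 differs from $w_c$ by an invariant factor, so both properties transfer to the flow of $H_c$ on $\{H_c<1/c\}$. Finally, $(H_{c_0})_{c-c_0}=H_c$. Apply the result with base system $H_{c_0}$ for each rational $c_0\ge0$. Outside a countable set of $c$ for (a), or a null set for (b), it holds on $\{H_c<1/(c-c_0)\}$ for every rational $c_0\in[0,c)$. These sets exhaust $\mathcal X$.

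### B.3 Proof of Theorem 1(a)

Write $X$ also for the skew-adjoint generator of $U_t$. The space $C_c^1$ is a core for $X$, since it is a dense invariant subspace of its domain.

Suppose that $f\in L^2(K)$ satisfies $f\circ\psi^c_\tau=e^{i\omega\tau}f$. For $h\in C_c^1$,

$$\int f\,\overline{h\circ\psi_\tau^c}\,w_c=e^{-i\omega\tau}\int f\bar h\,w_c .$$

Differentiating at $\tau=0$ gives $\langle f,Xh\rangle=-i\omega\langle w_cf,h\rangle$. Hence $f$ lies in the domain of $X$, and

$$Xf=i\omega w_cf.\tag{3}$$

The same argument with $\omega=0$ shows that $|f|$ is invariant under $\varphi_t$.

On $K$, the projection $\Pi$ is conditional expectation onto the invariant sets. Put $\bar V=\Pi V>0$ and

$$\kappa_x(c)=\partial_c\log\Pi w_c(x)=\frac{H(x)}{2(1+cH(x))}+\frac{\bar V(x)}{1+c\bar V(x)}.$$

**Step 1: only countably many $c$ make $x\mapsto\kappa_x(c)$ constant on a set of positive volume.** As a rational function of $c$, $\kappa_x$ has exactly one pole with non-integer residue, at $-1/H(x)$. If $H(x)\ne H(x')$, then $\kappa_x-\kappa_{x'}$ is therefore not identically zero, and it has at most three zeros.

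Energy levels are null sets, so almost every pair $(x,x')$ has distinct energies. Consequently,

$$\sum_c\big|\{(x,x')\in K^2:\kappa_x(c)=\kappa_{x'}(c)\}\big|\le3|K|^2$$

over any finite set of parameters. This proves the claim. Call the resulting countable set of parameters $\mathcal D$.

**Step 2: only countably many $c\notin\mathcal D$ admit a nonzero eigenvalue.** Suppose otherwise. For each such $c$, choose a nonzero eigenvalue and an eigenfunction of unit norm in $L^2(K)$. An uncountable subset of the separable space $\mathbb R^2\times L^2(K)$ has a non-isolated point. Hence some of the chosen triples satisfy

$$(c_j,\omega_j,f_j)\to(c,\omega,f),\qquad c_j\ne c,\quad c\notin\mathcal D,\quad\omega\ne0.$$

Put $\Delta_j=|\omega_j-\omega|+|c_j-c|$. Along a subsequence, $(\omega_j-\omega,\,c_j-c)/\Delta_j\to(a,b)\ne(0,0)$. Then, uniformly on $K$,

$$\frac{\omega_jw_{c_j}-\omega w_c}{\Delta_j}\to u:=aw_c+b\omega\,\partial_cw_c .$$

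Let $\chi$ be real, bounded and invariant. Multiplication by $\chi$ commutes with $U_t$, so $X(\chi f)=\chi Xf$. Skew-adjointness and (3) give

$$0=\langle Xf_j,\chi f\rangle+\langle f_j,X(\chi f)\rangle=i\int(\omega_jw_{c_j}-\omega w_c)\,f_j\bar f\chi .$$

Divide by $\Delta_j$ and pass to the limit to obtain $\int u|f|^2\chi=0$. Take $\chi=\Pi u$. Since $|f|^2$ is invariant, this gives $\int(\Pi u)^2|f|^2=0$. Therefore

$$\big(a+b\omega\,\kappa_x(c)\big)\,\Pi w_c(x)=0\quad\text{for almost every }x\text{ with }f(x)\ne0.$$

Since $\Pi w_c>0$ and $(a,b)\ne(0,0)$, we must have $b\ne0$. So $\kappa_x(c)=-a/(b\omega)$ on a set of positive volume, contradicting $c\notin\mathcal D$. ∎

### B.4 Proof of Theorem 1(b)

For $j\ge1$, let $K_j$ consist of those $x\in K$ such that

$$(H-V)(x)\ge\frac1j,\qquad\frac1t\int_0^t(H-V)(\varphi_sx)\,ds\ge\frac1j\quad\text{for all }t\ge j.$$

The kinetic energy $H-V$ is positive almost everywhere, and hence so is its Birkhoff average. The sets $K_j$ thus exhaust $K$ up to a null set. On $K_j$ the momentum is bounded away from zero, so the image of volume on $K_j$ under $H$ has bounded density.

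**Lemma 3.** Let $f$ be real, bounded and supported in $K_j$. Let $h\in C_c^1$ be real, and let $J\subset(0,\infty)$ be a compact interval. Put

$$\mathcal C(\tau,c)=\int f(x)\,\partial_\tau\big[h(\psi_\tau^cx)\big]\,dx .$$

Then, for all large $W$,

$$\int_J\int_W^{2W}\mathcal C(\tau,c)^2\,d\tau\,dc\le C\sqrt W\log W.$$

*Proof.* Work on $\Omega=[W,2W]\times J$. All constants below are uniform over initial points in $K_j$.

*One trajectory.* Fix $x\in K_j$. Put $E=H(x)$ and $I(t)=\int_0^tV(\varphi_sx)\,ds$. Then $\psi_\tau^cx=\varphi_tx$, where $t=t(\tau,c)$ is the $C^1$ solution of

$$\tau=\sqrt{1+cE}\,\big(t+cI(t)\big).$$

In particular, $t\asymp W$. Define

$$e=\frac E{1+cE},\qquad v=\frac{I(t)}{t+cI(t)},\qquad A=\tau\Big(\frac e2+v\Big),\qquad D=\partial_c+A\,\partial_\tau .$$

Implicit differentiation gives $Dt=0$. Direct computation then yields

$$De=-e^2,\quad Dv=-v^2,\quad|\partial_\tau v|\le C/W,\quad|A|\le CW,\quad|\partial_\tau A|\le C.$$

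For large $W$, the definition of $K_j$ also gives

$$e-v=\frac{E-I(t)/t}{(1+cE)(1+cI(t)/t)}\ge\frac1C.\tag{4}$$

The function $\Phi(\tau,c)=h(\psi_\tau^cx)$ is bounded and $C^1$. Its derivative $u=\partial_\tau\Phi$ is bounded, and $\partial_c\Phi=-Au$.

*Two trajectories.* Take a second point $x'\in K_j$ and mark its quantities with primes. Put

$$y=\frac{A-A'}\tau=\frac{e-e'}2+v-v',\qquad\varepsilon=W^{-1/2},\qquad\Xi=\iint_\Omega\frac{\varepsilon^2}{y^2+\varepsilon^2}.$$

Since $D=D'+\tau y\,\partial_\tau$, we have $Dv'=-v'^2+O(|y|)$. Substituting $v-v'=y-(e-e')/2$ gives

$$Dy=-\frac{e-e'}2\big[(e-v)+(e'-v')\big]+O(|y|).\tag{5}$$

We also have $|y|\le C$ and $|\partial_\tau y|\le C/W$. Together with (5), these give $|\partial_cy|\le C$.

By (4), the main term in (5) has constant sign and magnitude at least $|E-E'|/C$. Multiply (5) by $\varepsilon^2/(y^2+\varepsilon^2)$ and integrate:

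$$\frac{|E-E'|}C\,\Xi\le\varepsilon\left|\iint_\Omega D\arctan\frac y\varepsilon\right|+C\iint_\Omega\frac{\varepsilon^2|y|}{y^2+\varepsilon^2}.$$

The first integral is $O(W)$ by integration by parts, using the bounds on $A$ and $\partial_\tau A$. The second integrand is at most $\varepsilon/2$. Hence

$$\Xi\le C\sqrt W/|E-E'|.\tag{6}$$

Next, $d\Phi\wedge d\Phi'=\tau y\,uu'\,d\tau\wedge dc$. With $\zeta=y/\big(\tau(y^2+\varepsilon^2)\big)$, Stokes' formula gives

$$\iint_\Omega uu'\frac{y^2}{y^2+\varepsilon^2}=\iint_\Omega\zeta\,d\Phi\wedge d\Phi'=\oint_{\partial\Omega}\zeta\Phi\,d\Phi'-\iint_\Omega\Phi\,d\zeta\wedge d\Phi'.$$

The formula is valid for $C^1$ functions by smoothing. Since $|\zeta|\le1/(W\varepsilon)$ and $\oint|d\Phi'|\le CW$, the boundary term is $O(\sqrt W)$. Furthermore,

$$|\partial_\tau\zeta|\le\frac C{W^2(y^2+\varepsilon^2)},\qquad|\partial_c\zeta|\le\frac C{W(y^2+\varepsilon^2)},$$

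so the last integral is $O(\Xi)$. Removing the factor $y^2/(y^2+\varepsilon^2)$ on the left costs another $O(\Xi)$. By (6) and the trivial bound,

$$\left|\iint_\Omega uu'\right|\le C\min\left\{W,\frac{\sqrt W}{|E-E'|}\right\}.$$

Multiply $\iint_\Omega uu'$ by $f(x)f(x')$ and integrate over $x,x'$. The result is $\iint_\Omega\mathcal C^2$. The energies have bounded density on a bounded interval, so this is at most $C\sqrt W\log W$. ∎

By Lemma 3, for almost every $c$,

$$\sum_{i\ge1}2^{-i/2}i^{-3}\int_{2^i}^{2^{i+1}}\mathcal C(\tau,c)^2\,d\tau<\infty .$$

Hence $\int_0^W\mathcal C^2\,d\tau=O(\sqrt W\log^3W)$. Now $\mathcal C$ is the correlation of $f/w_c$ and $Xh/w_c$ in $L^2(K,w_c\,dx)$, and the second function is orthogonal to the invariant functions. By Chebyshev's inequality, every $Z_\eta(f/w_c,Xh/w_c)$ is thin.

Choose a countable $L^2$-dense family of admissible $f$ and a countable $C^1$-dense family of $h$. Discard the corresponding null sets of $c$. The space $C_c^1$ is a core for the generator $X/w_c$ of $\psi^c$. The functions $Xh/w_c$ therefore span a dense subspace of the orthogonal complement of the invariant functions. For invariant $g$, the set $Z_\eta(f,g)$ is empty. Linearity and (2) extend thinness to all $f,g$. ∎

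### B.5 Proof of Theorem 1(c)

Density follows from (a) by letting $c\to0$ and then subtracting the constant that was added to $V$.

For $f\in C_c(\mathcal X)$, let $\sigma_f$ be the spectral measure, defined by $\langle U_tf,f\rangle=\int e^{i\omega t}\,d\sigma_f(\omega)$. For each $t$, the left side is continuous in $(M,V)$. By Lévy's continuity theorem, $\sigma_f$ is weakly continuous in $(M,V)$.

The set $D_j=\{(\omega,\omega):|\omega|\ge1/j\}$ is closed, so

$$(\sigma_f\otimes\sigma_f)(D_j)=\sum_{|\omega|\ge1/j}\sigma_f(\{\omega\})^2$$

is upper semicontinuous. Its zero set is a $G_\delta$. There is no nonzero eigenvalue exactly when these quantities vanish for all $j$ and all $f$ in a countable $L^2$-dense family. ∎

### B.6 Horizon-Free Sample Complexity

**Proof of Theorem 2.** Proposition 1 shows that $N_\infty$ is finite. Cover $S_\infty$ by $\mathcal N=\mathcal N(S_\infty,r/2)$ balls $B_1,\dots,B_{\mathcal N}$ of radius $r/2$ centered in $S_\infty$. Choose also $B_0=\mathcal B_{2r}(y_0)$ with $y_0\in S_\infty$ and $P_\infty(B_0)\le\frac32\gamma(2r)$. For each $i$,

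$$P_T(B_i)-P_\infty(B_i)=\int(U_T1_{B_i}-\Pi1_{B_i})\,p_0 .$$

The factor in parentheses has magnitude at most one. Put $\eta=\gamma(r/2)/4$, and choose a bounded $f$ supported in $S_0$ with $\|f-p_0\|_1\le\eta$. Let $Z=\bigcup_iZ_\eta(f,1_{B_i})$. This set has density zero, and it is thin for the systems in Theorem 1(b). For $T\notin Z$,

$$P_T(B_i)\ge\tfrac12\gamma(r/2)\quad(i\ge1),\qquad P_T(B_0)\le2\gamma(2r).$$

With $N_\infty$ endpoints, the probability that some $B_i$ with $i\ge1$ receives none is at most $\mathcal Ne^{-N_\infty\gamma(r/2)/2}\le\delta$. Otherwise every point of $S_\infty$ is within $r$ of an endpoint. The endpoints lie in $S_T\subseteq S_\infty$, so both Hausdorff bounds follow.

Since $S_T$ meets every $B_i$ with $i\ge1$, it contains a point $y$ within $r$ of $y_0$. Then $P_T(\mathcal B_r(y))\le2\gamma(2r)$, and Lemma 1 gives the lower bound. ∎

**Proof of Corollary 1.** In the coordinates $(q,p/\sqrt\mu,\mu)$, the flow is $(x,\mu)\mapsto(\varphi_{T/\sqrt\mu}x,\mu)$, and volume is a product measure. The correlation of two product functions has the form

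$$\iint e^{iT\omega/\sqrt\mu}\,a(\mu)\,d\mu\,d\sigma(\omega),$$

where $a\in L^1$ and $\sigma$ is a finite complex measure. For $\omega\ne0$, the inner integral tends to zero by the Riemann–Lebesgue lemma. The correlation therefore converges, necessarily to its time average.

By linearity and (2), every $Z_\eta(f,g)$ is bounded. The preceding proof gives $N_T\le N_\infty$ for all large $T$. On bounded time intervals, uniform continuity of the flow and Lemma 1 bound $N_T$. ∎

### B.7 Minimax Bounds

**Upper bound.** For $\Lambda=\infty$, the bound is Theorem 1 of [1]. Let $\Lambda<\infty$. We use two consequences of the reach condition recorded in [1, Appendix B]. The boundary $\partial S_0$ is null, and each $x\in\overline{S_0}$ lies in a ball $\mathcal B_{r_0}(z)\subseteq\overline{S_0}$.

Fix such $x$ and $z$. Put $\varepsilon=re^{-LT}$ and $t_*=\frac1{2L}\log\frac1\varepsilon$. For large $T$ we have $\varepsilon\le\min(r^2,r_0)$, and hence $t_*\le T$.

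Let $A_t=D\varphi_t(x)$. Let $\Sigma_t$ be the symmetric part of $DF(\varphi_tx)$, and let $\Sigma_t^+$ be its positive part. Since $\operatorname{tr}\Sigma_t=0$ and $\|\Sigma_t\|\le L$, we have $\operatorname{tr}\Sigma_t^+\le nL/2$. The increasing family

$$G_t=I+2\int_0^tA_s^\top\Sigma_s^+A_s\,ds$$

satisfies $G_t\succeq A_t^\top A_t$. Thus $A_tG_t^{-1}A_t^\top\preceq I$, and

$$\frac d{dt}\log\det G_t=2\operatorname{tr}\big(A_tG_t^{-1}A_t^\top\Sigma_t^+\big)\le nL.$$

It follows that $\det G_{t_*}\le\varepsilon^{-n/2}$.

Fix $b>0$ with $b^2\le r_0/2$ and $b+\Lambda b^2/(2L)\le\frac12$. The ellipsoid $\mathcal E=\{v:v^\top G_{t_*}v\le b^2\varepsilon\}$ has volume at least $\varepsilon^{3n/4}/C$. On it, $|A_tv|\le b\sqrt\varepsilon$ for all $t\le t_*$.

Put $x'=x+\frac\varepsilon{2r_0}(z-x)$, so that $|x'-x|\le\varepsilon/2$. For $v\in\mathcal E$, the curve $\varphi_t(x)+A_tv$ solves the differential equation up to an error of at most $\Lambda b^2\varepsilon/2$ on $[0,t_*]$. By Grönwall's inequality,

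$$|\varphi_{t_*}(x'+v)-\varphi_{t_*}(x)|\le b\sqrt\varepsilon+\Big(\frac\varepsilon2+\frac{\Lambda b^2\varepsilon}{2L}\Big)e^{Lt_*}\le\sqrt\varepsilon .$$

The distance at time $T$ is then at most $\sqrt\varepsilon\,e^{L(T-t_*)}=r$.

At least half of $\mathcal E$ satisfies $v\cdot(x'-z)\le0$. For these $v$,

$$|x'+v-z|^2\le(r_0-\varepsilon/2)^2+b^2\varepsilon\le r_0^2,$$

so $x'+v\in\overline{S_0}$. Hence $P_T(\mathcal B_r(\varphi_Tx))\ge(re^{-LT})^{3n/4}/C$. Apply this with $r/3$ in place of $r$, and use Lemma 1.

**Lower bounds.** Suppose that two fields share $(S_0,P_0)$ and have reachable sets more than $2r$ apart. Suppose also that their time-$T$ maps agree outside a set of $P_0$-mass $m$. Using the same initial samples for both, the data coincide with probability at least $1-Nm$. In that event any estimator fails for at least one field. Thus

$$N_T^*\ge(1-2\delta)/m.\tag{7}$$

Fix a smooth $\chi:\mathbb R^n\to[0,1]$ equal to one on $\mathcal B_3(0)$ and supported in $\mathcal B_4(0)$. Write $x=(q,p)$. For a small constant $b_0>0$ and large $T$, put

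$$\lambda=L-\frac1T,\qquad\beta=\frac{b_0}T,\qquad D=\frac{16Lr}\beta,\qquad h=De^{-\lambda T}\le CTre^{-LT}.$$

In both constructions, $P_0$ is uniform on a ball of radius $R$,

$$S_0=\{|q|^2+|p-p_*|^2<2Rq_1\}.$$

Each Hamiltonian below is $\lambda q\cdot p$ plus terms whose gradients are $C\beta$-Lipschitz. For small $b_0$, all the fields are therefore $L$-Lipschitz.

*Case $\Lambda<\infty$.* Take $p_*=De^{\lambda T}e_1$ and

$$H^0=\lambda q\cdot p,\qquad H^1=H^0+\beta Dq_1\chi(x/D).$$

The third derivatives are $O(\beta/D)$, so both fields are admissible for large $T$. All endpoints under $H^0$ have $p_1\ge D-Re^{-\lambda T}\ge D-r$.

Under $H^1$, the trajectory from $(0,p_*)\in\overline{S_0}$ stays on the $p_1$-axis and obeys $\dot p_1=-\lambda p_1-\beta D\chi$. Hence $-\beta D/\lambda\le p_1(t)\le De^{\lambda(T-t)}$, and so $\chi=1$ along it for $T-1/\lambda\le t\le T$. It follows that

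$$p_1(T)\le D-\beta D(1-e^{-1})/\lambda\le D-8r.$$

The two reachable sets are therefore more than $2r$ apart.

The time-$T$ maps can differ only if the $H^0$-trajectory meets $\mathcal B_{4D}(0)$ at some time $t\le T$. For $D\ge R$, its $p_1$-coordinate then forces $e^{\lambda(T-t)}\le5$. Its $q$-coordinate forces $|q(0)|\le20h$, and membership in $S_0$ gives $|p(0)-p_*|^2\le40Rh$. Thus $m\le Ch^{d+d/2}=Ch^{3n/4}$, and (7) gives the bound.

*Case $\Lambda=\infty$.* Take $p_*=0$, $u(p)=-\beta p_1|p|$, and

$$H^0=\lambda q\cdot p-2\lambda u(p),\qquad H^1=H^0-\beta hp_1\chi(x/h).$$

The gradient $\nabla u$ is homogeneous of degree one, and $-2\beta|p|\le\partial_1u\le-\beta|p|$. Under $H^0$ we have $\dot p=-\lambda p$, and $z=q-\nabla u(p)$ obeys $\dot z=\lambda z$. On $S_0$ we have $z_1\ge\beta|p|$. So all endpoints under $H^0$ satisfy $q_1\ge-2\beta Re^{-\lambda T}\ge-r$.

Under $H^1$, the trajectory from $0\in\overline{S_0}$ stays on the $q_1$-axis and obeys $\dot q_1=\lambda q_1-\beta h\chi$. For $t\le1/\lambda$ it has $|q_1|\le2\beta h/\lambda\le3h$, so $\chi=1$ there. Hence

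$$q_1(T)\le-\beta he^{\lambda T}(1-e^{-1})/\lambda\le-8r.$$

If an $H^0$-trajectory from $S_0$ meets $\mathcal B_{4h}(0)$, then $|z(0)|\le8h$, and so $|p(0)|\le8h/\beta$. The map $(q,p)\mapsto(z,p)$ preserves volume. Thus

$$m\le Ch^n\beta^{-d}\le CT^{3n/2}(re^{-LT})^n,$$

and (7) completes the proof of Theorem 3. ∎

### B.8 Friction and Resonance

**Proof of Proposition 2.** The eigenvalues at an equilibrium solve $s^2+\beta s+\mu=0$, where $\mu$ ranges over the nonzero real eigenvalues of $M^{-1}D^2V$. So all equilibria are hyperbolic. Choose disjoint small open neighborhoods $O_i$ of them, forward invariant in the case of sinks.

Near a saddle, invariance of the unstable cone shows that points differing by an unstable vector separate exponentially while both stay in $O_i$. By Fubini's theorem, the points that stay in $O_i$ for time $t$ have volume at most $Ce^{-\lambda t}$, for some $\lambda>0$.

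Let $K$ be a sublevel set of $H$ containing $S_0$. The energy lost in unit time is continuous and vanishes only at equilibria. It is thus bounded below on $K\setminus\bigcup O_i$. So there is $J$ such that no trajectory in $K$ lies outside $\bigcup O_i$ at $J$ times that are pairwise at least one apart.

Put $a=1+(\beta d+1)/\lambda$ and $s_j=a^{1-2j}T$ for $1\le j\le J$. For large $T$, the intervals $[s_j,as_j]\subseteq[0,T]$ are at least one apart. Every trajectory therefore spends one of these intervals inside a single $O_i$. If it lies in a saddle neighborhood $O_*$ at time $T$, that $O_i$ cannot belong to a sink.

The flow has Jacobian $e^{-\beta dt}$, so

$$P_T(O_*)\le C\sum_{j=1}^Je^{\beta ds_j}e^{-\lambda(a-1)s_j}\le Ce^{-s_J}.$$

If a trajectory from $\overline{S_0}$ converges to this saddle, then $O_*$ contains an $r$-ball centered in $\overline{S_T}$ for small $r$ and large $T$. Lemma 1 gives the exponential bound.

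Otherwise, LaSalle's principle places $\overline{S_0}$ in the union of the open basins of the sinks. Convergence to the sinks is uniform by compactness, and each basin meeting $\overline{S_0}$ has positive $P_0$-mass. Lemma 1 then bounds $N_T$ uniformly. ∎

**Proof of Proposition 3.** Use conjugate pairs $(\theta,I)$, $(\vartheta,\lambda)$ and $(q,p)$, with angles modulo $2\pi$. For $k\ge2$, put

$$\lambda_k=2^{-k},\qquad J_k=[\tfrac78\lambda_k,\tfrac98\lambda_k],\qquad\nu_k=2^{-k^2},\qquad\varepsilon_k=e^{-2/\nu_k}.$$

Both $\nu_k$ and $\varepsilon_k$ decay faster than every power of $\lambda_k$. So there are bounded smooth functions $\nu$ and $g$ such that:

- $\nu=\nu_k$ on $J_k$;
- $0\le g\le\varepsilon_k$ on $J_k$, with $g(\lambda_k)=\varepsilon_k$;
- $g=0$ outside $\bigcup J_k$.

Let $b$ be smooth, vanish on $[-4,4]$, and equal $s^2$ for $|s|\ge5$. Define

$$h=\sin p\,\sin(q+g(\lambda)),\qquad H=\nu(\lambda)I+h\sin\theta+b(I)+b(\lambda)+b(p).$$

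The sublevel sets of $H$ are compact. Let $S_0$ be the open $\frac14$-neighborhood of the segment on which $\lambda\in[0,\frac12]$, $q=-\frac14$, and the other coordinates vanish.

Along trajectories from $S_0$, we have $|p|<\pi$ and $|\dot q|\le1$. The quantities $\lambda$ and $h$ and the sign of $\sin(q+g(\lambda))$ are conserved. So the region $\mathcal G=\{\frac14\le q\le2\}$ can be reached only from the sets

$$A_j=S_0\cap\{\lambda\in J_j,\ -g(\lambda)<q<0\},\qquad|A_j|\le C\varepsilon_j.$$

On $A_j$ we have $|h|\le\varepsilon_j$. While $|I|\le4$, we have $\dot\theta=\nu_j$ and $\dot I=-h\cos\theta$, so $I$ changes by at most $2\varepsilon_j/\nu_j\le1$. These equations therefore hold for all time. The pair $(q,p)$ follows the Hamiltonian flow of $h$ for the effective time $(\cos\theta(0)-\cos\theta(t))/\nu_j$, so it has period $2\pi/\nu_j$.

Let $T_k=\pi/\nu_k$, and take $T\in T_k+2T_k\mathbb Z_{\ge0}+[0,\frac18]$. For $j<k$, the period $2\pi/\nu_j$ divides $T_k$. Hence no trajectory from $A_j$ is in $\mathcal G$ at time $T$, and

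$$P_T(\mathcal G)\le C\sum_{j\ge k}\varepsilon_j\le C\varepsilon_k.$$

Now start from the point of $\overline{S_0}$ with $\lambda=\lambda_k$ and all other coordinates zero. At odd multiples of $T_k$,

$$\tan\frac{q+\varepsilon_k}2=e^{2/\nu_k}\tan\frac{\varepsilon_k}2\longrightarrow\frac12\qquad(k\to\infty).$$

For large $k$, this gives $q(T)\in[0.8,1.1]$, so the $\frac12$-ball around this endpoint lies in $\mathcal G$. By Lemma 1, $N_T(\frac12,\delta)\ge C^{-1}e^{2T_k/\pi}$ on a periodic set of horizons of positive density that contains $T_k$. Both claims follow. ∎
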